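# Curvilinear Drifts, Gaussian Templates and the Recovery of Elongated Shapes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The shape sampler of Grenander and Miller gives a closed curve a stationary Gaussian prior, moves it by a drift computed along the curve, and ignores self-intersections. We determine how far this combination can be taken for one object, in equilibrium, as the amount of data grows. The drift rewards a curve each time that it encircles the object, so the prior must be tuned to the contrast of the picture. Our lower bound covers band-limited templates in which the two rotary components of each harmonic have correlation bounded away from 1, a condition that excludes radial templates. If such a template recovers all discs at one contrast then, at a contrast lower by a factor $1+\delta$, it recovers a convex object only if the squared diameter is at most a constant times $\log(2/\delta)$ times the area. For complex symmetric templates the limit is found exactly: the largest aspect ratio up to which all ellipses can be recovered over this range of contrasts is $\{4/\pi^2+o(1)\}\log(1/\delta)$. It is attained by an explicit template whose samples approach Riemann maps. When the contrast is known exactly, the same construction recovers every smooth Jordan domain, by a curve that is simple with probability tending to 1.

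*Keywords:* CONFORMAL MAPPING; DEFORMABLE TEMPLATES; LANGEVIN SAMPLING; WINDING NUMBER

## 1. INFERENCE ALONG THE BOUNDARY

The evidence for an object in a picture is spread over its interior, whereas its description is carried by its outline. Theorem 3 of Grenander and Miller (1994) connects the two: the derivative of the log-likelihood with respect to a shape parameter is an integral along the outline. This makes their diffusion inexpensive. A second economy comes from their remark 1, where the requirement that the outline be simple is dropped because the prior rarely violates it.

We ask whether both economies can be kept when the data are strong. On a curve that is not simple, the curvilinear integral is still a derivative, but of a potential in which each point is counted with its winding number. The data can then favour the very curves that were supposed to be negligible.

### 1.1. Specific Example: a Disc

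Let the object be the unit disc, and let each unit of its area contribute $\beta$ to the log-likelihood. The correct outline earns $\pi\beta$. The same circle described $j$ times earns $j\pi\beta$. A fixed prior charges an amount that does not depend on $\beta$, so the wrong curve eventually wins.

The natural remedy is to stiffen the $j$th harmonic in proportion to $j\beta$. But the harmonics that wind round a disc are also those that draw the ends of a long object. We shall show that the two demands can only just be reconciled. To leading order, each additional unit of aspect ratio requires the contrast to be known $\exp(\pi^2/4)\approx11.8$ times more accurately, whichever complex symmetric template is used.

### 1.2. Paper Lay-out

Section 2 sets up the model and reduces sampling to minimization. Section 3 states the two theorems and proves the lower bound. Section 4 analyses the template that attains it, and Section 5 discusses the scope of the results.

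## 2. PATTERN THEORETIC BACKGROUND

### 2.1. Templates

Identify the plane with $\mathbb C$. A scale–rotation process $s=u+iv$ deforms the circle into the curve with $f'(x)=ie^{ix}s(x)$. We take $s$ to have harmonics of order at most $n\geq2$, so that after closure
$$f(x)=\sum_{|j-1|\le n}c_je^{ijx},\qquad 0\le x\le2\pi .$$
Thus the Fourier variables of Grenander and Miller are interpolated trigonometrically rather than by piecewise constant generators.

The centre $c_0$ is uniform on the frame $\mathcal Y=\{|y|\le3\}$. The process $s$ is independent of $c_0$, stationary and Gaussian. This means that $c_1$ is an arbitrary Gaussian vector in the plane, that
$$z_1=(c_2,0),\qquad z_k=(c_{1+k},\bar c_{1-k})\quad(2\le k\le n)$$
are centred circular complex Gaussian vectors, and that all these are independent. Degenerate covariances are allowed.

A *template* is a family of such laws indexed by the data size $\beta$. All its parameters, including $n$, may depend on $\beta$, subject only to
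$$n^2\log n=o(\beta).$$
Limits refer to $\beta\to\infty$ unless otherwise stated. On its support the prior has density proportional to $\exp(-\beta Q)$, where
$$Q(f)=Q_0(c_1)+\sum_{k\ge1}Q_k(z_k),$$
$Q_0$ is a convex quadratic and the $Q_k$ are non-negative Hermitian forms.

Let $\rho$ be the supremum, over $k$ and $\beta$, of the modulus of the correlation between the two entries of $z_k$, counted as 0 if one entry vanishes. We call the template *complex symmetric* if $\rho=0$. We have $\rho<1$ whenever the spectral matrices of $(u,v)$ of order $k\geq2$ have bounded condition number. If $\rho<1$, the entries of $z=(z',z'')$ can be rescaled separately within the support, and
$$(1-\rho)\{Q_k(z',0)+Q_k(0,z'')\}\le Q_k(z)\le2\{Q_k(z',0)+Q_k(0,z'')\}.\tag{1}$$

Write $w_f(y)$ for the winding number of $f$ about $y$. The signed area is
$$\operatorname{Ar}(f)=\int w_f=\pi\sum_j j|c_j|^2=\pi|c_1|^2+\sum_{k\ge1}J_k(z_k),$$
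where $J_k(z)=\pi\{(k+1)|z'|^2-(k-1)|z''|^2\}$.

### 2.2. Images and Equilibrium

An *object* is a Jordan domain $D$ inside the unit disc; $|D|$ is its area. Let $h_D$ equal 1 on $D$, $-1$ on $\mathcal Y\setminus D$ and 0 elsewhere. The difference between the exterior and interior texture potentials is written $\beta H_\beta$, with $H_\beta$ bounded and compactly supported. We call $(H_\beta)$ a family of *images of $D$ at contrast* $a\in[1,2]$ if
$$n^2\|H_\beta-ah_D\|_*\to0,\qquad \|\xi\|_*=\int\sup_{y_1}\Big|\int_{-\infty}^{y_1}\xi(t+iy_2)\,dt\Big|\,dy_2 .$$
This norm tolerates blurring and noise. Independent bounded centred errors on about $\beta$ square pixels contribute $O(\beta^{-1/4})$ in mean, by Doob's inequality along each row.

For smooth $H$ and any smooth family of closed curves, Green's theorem gives
$$\frac d{dt}\int w_{f_t}H=\int_0^{2\pi}H(f_t)\det(\partial_tf_t,\partial_xf_t)\,dx .$$
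The right-hand side is the curvilinear integral of Grenander and Miller. The Langevin equation built from it, with the centre reflected at the edge of the frame, therefore has equilibrium density
$$\mu_\beta(f)\propto\exp\Big[-\beta\Big\{Q(f)-\int w_fH_\beta\Big\}\Big].$$
We use this formula as the definition of $\mu_\beta$ for all images.

The template *recovers $D$ at contrast $a$* if, for each $\eta>0$, with $\mu_\beta$-probability tending to 1, the curve lies within $\eta$ of $D$ and $\int|w_f-1_D|<\eta$. When recovery is assumed, it need hold for only one family of images. When it is asserted, it holds for all.

### 2.3. Sampling and Minimization

Almost every horizontal line meets $f$ at most $2(n+1)$ times. Hence $|w_f|\le n+1$ and $|\int w_f\xi|\le2(n+1)\|\xi\|_*$. The potential of $\mu_\beta$ is thus uniformly within $o(1/n)$ of
$$E(f)=Q(f)-a\int w_fh_D .$$
Also, by considering the area swept by a linear homotopy,
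$$\int|w_f-w_g|\le\sup|f-g|\,\max\{\operatorname{length}(f),\operatorname{length}(g)\}.\tag{2}$$
All competing curves below belong to the support of the prior.

*Lemma 1.* For any curves $g_\beta\subset\mathcal Y$ and any $\eta\in(0,1)$,
$$\mu_\beta\{\sup|f|\le3n^2,\ E(f)\ge E(g_\beta)+\eta/n\}\to0 .$$

*Proof.* Map the set in question by $f\mapsto\tilde f=g_\beta+\theta(f-g_\beta)$, where $\theta=c\eta n^{-4}$ and $c$ is a small constant. Convexity of $Q$, inequality (2) and Bernstein's inequality for the lengths give
$$E(\tilde f)\le(1-\theta)E(g_\beta)+\theta E(f)+C\theta n^3\le E(f)-\eta/2n .$$
The map is injective with Jacobian at least $\theta^{4n+2}$. The set therefore has probability at most $\theta^{-4n-2}\exp(-\beta\eta/3n)$ for large $\beta$, and this tends to 0. ∎

Consequently, if $D$ is recovered, there are curves $f_\beta$ within $o(1)$ of $D$ such that
$$\int|w_{f_\beta}-1_D|\to0,\qquad E(f_\beta)\le\inf_{g\subset\mathcal Y}E(g)+o(1).\tag{3}$$

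### 2.4. Related Work

Self-intersection under the prior was considered by Grenander *et al.* (1990), and Rivin (2016) studied the expected number of crossings of Gaussian Fourier curves. Complex symmetry is taken up by Kent in the discussion of Grenander and Miller (1994). Li and Ghosal (2017) obtained posterior contraction rates for boundaries using the exact likelihood and a radial description, where winding does not arise. Boundary integrals for region energies are used by Zhu and Yuille (1996) and Jermyn and Ishikawa (2001), and looping is a recognized difficulty for parametric contours (Jacob *et al.*, 2004). We know of no earlier determination of what a Gaussian prior can do about it.

Our tools are classical. The form $\sum|j||c_j|^2$ is the energy of Douglas (1931). The lower bound uses the logarithmic estimate of Brezis and Gallouet (1980) and the length–area method. The factor $\exp(\pi^2A/4)$ for an ellipse of aspect ratio $A$ is known in numerical conformal mapping as crowding (Wegmann, 1992). Our template adapts the extremal characterization of the Riemann map, in the spirit of Beurling (1953). Sharon and Mumford (2006) used conformal maps to represent shapes.

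## 3. LIMITS OF THE CURVILINEAR SAMPLER

The first theorem is the lower bound and the second shows that it cannot be improved.

*Theorem 1.* Let $0<\delta\le1$. Suppose that a template with $\rho<1$ recovers, at contrast $1+\delta$, every disc with centre 0 and radius at most 1. Suppose that it also recovers a convex object $D$ at contrast 1. Then

(a) $\operatorname{diam}(D)^2\le C_\rho|D|\log(2/\delta)$, where $C_\rho$ depends only on $\rho$;

(b) if $\rho=0$ and $D$ is an ellipse of aspect ratio $A$, then $A\le\{4/\pi^2+e(\delta)\}\log(2/\delta)$, where $e$ is a universal function with $e(\delta)\to0$ as $\delta\to0$.

Define the *conformal template* with parameters $\varepsilon,\delta\in(0,1)$ by taking $n=\lceil\log\beta\rceil$, $c_j=0$ for $j<0$, and
$$Q(f)=\sum_{j=1}^{n+1}\big[\pi\{(1+2\delta)j-\varepsilon\}+j^4/n\big]|c_j|^2 .\tag{4}$$
It is complex symmetric.

*Theorem 2.*

(a) With $\varepsilon=n^{-1/3}$ and $\delta=n^{-2/3}$, the conformal template recovers at contrast 1 every object with $C^\infty$ boundary.

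(b) There is a universal $C$ with the following property. For each sufficiently small fixed $\delta$, some fixed $\varepsilon$ makes the conformal template recover, at every contrast in $[1,1+\delta]$, every ellipse in the unit disc with aspect ratio at most
$$(4/\pi^2)\log(1/\delta)-C\log\log(1/\delta).$$

In both cases the sampled curve is simple with probability tending to 1.

*Corollary 1.* Let $A(\delta)$ be the supremum of those $A$ for which some complex symmetric template recovers all ellipses in the unit disc of aspect ratio at most $A$, at all contrasts in $[1,1+\delta]$. Then $A(\delta)\sim(4/\pi^2)\log(1/\delta)$ as $\delta\to0$.

### 3.1. What Discs Require

*Lemma 2.* Suppose that the discs of theorem 1 are recovered at contrast $a$. There are points $p=p_\beta\to0$ in the support of $c_1$ such that
$$Q_0(c)\ge Q_0(p)-o(1)\quad\text{uniformly for }|c|\le3.\tag{5}$$
Moreover, uniformly in $k$ and $z$,
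$$Q_k(z)\ge aJ_k(z)-\{a\pi+o(1)\}(|z'|+|z''|)^2,\tag{6}$$
$$Q_k(z)\ge-aJ_k(z)-o(1)(|z'|+|z''|)^2.\tag{7}$$

*Proof.* By a diagonal argument, (3) holds for discs whose radii tend to 0 sufficiently slowly. Let $p$ be the coefficient $c_1$ of the resulting $f_\beta$. Then $p\to0$, and for these discs
$$E(g)\ge Q_0(p)-o(1)\quad\text{for all }g\subset\mathcal Y.\tag{8}$$
Take $g=\{p+t(c-p)\}e^{ix}$ with $0<t<1$. By convexity,
$$t\{Q_0(c)-Q_0(p)\}\ge-a\pi(|p|+3t)^2-o(1).$$
Letting $\beta\to\infty$ and then $t\to0$ proves (5).

Next put $g_z=pe^{ix}+z'e^{i(1+k)x}+\bar z''e^{i(1-k)x}$. If $|z'|+|z''|=1$, the curve $3/2+g_z$ lies in a disc contained in the background. Its energy is $Q_0(p)+Q_k(z)+aJ_k(z)+o(1)$. Thus (8) and homogeneity give (7).

Finally let the object be the unit disc. By (3) and (5), every curve in the frame has energy at least $Q_0(p)-a\pi-o(1)$. If $|z'|+|z''|=1-|p|$, then $g_z$ lies in the closed unit disc and has energy $Q_0(p)+Q_k(z)-aJ_k(z)+o(1)$. This gives (6). ∎

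*Corollary 2.* A template that does not depend on $\beta$, has $\rho<1$ and gives positive variance to some $c_j$ with $j\ne0,1$ fails to recover some disc, at each contrast.

*Proof.* Here $Q_k=O(1/\beta)$. This contradicts (6) with $z''=0$ if $j\geq2$, and (7) with $z'=0$ if $j<0$. ∎

### 3.2. Proof of Theorem 1, Part (a)

Constants $C$ depend only on $\rho$. Subtract a constant from $Q_0$ so that $Q_0(p)=0$. From now on $E$ refers to $D$ at contrast 1, and $f_\beta$ satisfies (3).

*Moving inside the object.* Fix $y_*\in D$ and set
$$g_\beta=y_*+\lambda(f_\beta-pe^{ix}-y_*).$$
Let $\lambda\uparrow1$ so slowly that the convex hull of $g_\beta$ is further than $|p|$ from the complement of $D$. For curves $g$ in this hull,
$$E(g+pe^{ix})=Q(g+pe^{ix})-\operatorname{Ar}(g)+o(1).\tag{9}$$
By convexity and (5), moving the first coefficient towards $p$ increases $Q_0$ by at most $o(1)$. Since $\operatorname{Ar}(g_\beta)\to|D|$, the curve $g_\beta+pe^{ix}$ still minimizes $E$ up to $o(1)$. Below, $c_j$ and $z_k$ are the coefficients of $g_\beta$.

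Comparison with the constant curve $g=y_*$ gives
$$\sum_{k\ge1}Q_k(z_k)\le\pi\sum_jj|c_j|^2+o(1)=|D|+o(1).\tag{10}$$
Apply (6) and (7), with $a=1+\delta$, to one entry at a time, and then use (1). For large $\beta$,
$$Q_k(z)\ge(1-\rho)\pi\{k|z'|^2+(k-1)|z''|^2\}.\tag{11}$$
These bounds and the area formula imply
$$\sum_j|j||c_j|^2\le C|D|.\tag{12}$$

*Smoothing.* Fix $\sigma>0$, and let $M$ multiply $c_j$ by $M_j=1-e^{-\sigma|j|}$. For $0<\theta<1$, the curve $g_\beta-\theta Mg_\beta$ is an average of $g_\beta$ and its convolution with a Poisson kernel. It therefore lies in the same convex hull, and (9) applies.

Put $\Gamma_k=Q_k-J_k$, and use the same symbol for the associated sesquilinear form. Near minimality gives
$$-o(1)\le2\pi\theta\sigma|c_1|^2-2\theta\sum_{k\ge1}\operatorname{Re}\Gamma_k(z_k,Mz_k)+\theta^2\sum_{k\ge1}\Gamma_k(Mz_k).$$
The last sum is at most $C|D|$, by (1), (10) and (12). Letting $\beta\to\infty$ and then $\theta\to0$,
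$$\limsup\sum_{k\ge1}\operatorname{Re}\Gamma_k(z_k,Mz_k)\le C\sigma|D| .$$
Now $Mz_k=M_{k+1}z_k-(M_{k+1}-M_{k-1})(0,z_k'')$, and $0\le M_{k+1}-M_{k-1}\le2\sigma$. By Cauchy–Schwarz and the same three bounds, the second term contributes at most $C\sigma|D|$ in total. Hence
$$\limsup\sum_{k\ge1}M_{k+1}\Gamma_k(z_k)\le C\sigma|D| .$$

The gap between the two contrasts enters here. Inequality (6), with $a=1+\delta$, gives
$$\Gamma_k(z)\ge\tfrac12\delta\,Q_k(z)-7|z|^2$$
for large $\beta$. Also $\sum M_{k+1}|z_k|^2\le\sigma\sum(k+1)|z_k|^2\le C\sigma|D|$. Using (11), we conclude that for every $\sigma>0$
$$\limsup\sum_j(1-e^{-\sigma|j|})|j||c_j|^2\le C\sigma|D|/\delta.\tag{13}$$

*The limiting curve.* By (12) and (13), a subsequence of $g_\beta$ converges to some $g$ in the norm $(|c_0|^2+\sum|j||c_j|^2)^{1/2}$. The corresponding $f_\beta$ have the same limit. Now let $c_j$ denote the coefficients of $g$. Dividing (13) by $\sigma$ and letting $\sigma\to0$,
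$$\sum|j||c_j|^2\le C|D|,\qquad\sum j^2|c_j|^2\le C|D|/\delta.\tag{14}$$
In particular $g$ is a rectifiable curve in $\bar D$.

Let $F$ be the harmonic extension of a smooth curve $f$ to the unit disc $U$. For bounded continuous $\phi$, the degree formula reads
$$\int\phi\,w_f=\int_U\phi(F)\det\nabla F.\tag{15}$$
The right-hand side is continuous in the norm just used, because the extensions then converge in $W^{1,2}(U)$. By (2), applied to Fourier partial sums, formula (15) also holds for $g$. Passing to the limit in (3) shows that $w_g=1_D$ almost everywhere. Since $w_g$ is locally constant off the curve, $g$ passes through every point of $\partial D$.

Take $N=\lceil1/\delta\rceil$ and apply Cauchy–Schwarz separately for $|j|\le N$ and $|j|>N$. By (14),
$$\operatorname{diam}(D)\le2\sum_{j\ne0}|c_j|\le C\{|D|(1+\log N)\}^{1/2}+C\{|D|/(\delta N)\}^{1/2}.$$
This proves part (a). ∎

### 3.3. Proof of Theorem 1, Part (b)

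With $\rho=0$, inequalities (10) and (11) give, in the limit,
$$2X^2\le\sum_{j\ge1}|c_j|^2,\qquad\text{where }X^2=\sum_{j<0}|j||c_j|^2 .$$
This and (14) are invariant under similarities, so we may take $D=\{y_1^2/A^2+y_2^2<1\}$.

Since $|\operatorname{Im}g|\le1$, Parseval's identity gives $\sum_{j\ge1}|c_j-\bar c_{-j}|^2\le2$. Thus $\sqrt2X\le X+\sqrt2$, and $X<4$. The harmonic extension $F$ of $g$ is therefore nearly conformal, however large $A$ may be:
$$\int_U|\bar\partial F|^2=\pi X^2\le16\pi .$$

Fix $\eta\in(0,1)$. Let $\ell(t)=2(1-t^2/A^2)^{1/2}$ be the width of $D$ at abscissa $t$, and let $\psi$ be a primitive of $1/\max(\ell,\eta)$ on $[-A,A]$. Put
$$\Lambda=\psi(A)-\psi(-A)=\lambda_\eta A,$$
where $\lambda_\eta\geq1$ and $\lambda_\eta\uparrow\pi/2$ as $\eta\downarrow0$. Pointwise,
$$|\nabla\operatorname{Re}F|^2\le(|\partial F|+|\bar\partial F|)^2\le(1+\eta)\det\nabla F+C_\eta|\bar\partial F|^2 .$$
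Since $F$ takes its values in $\bar D$, formula (15) gives
$$\int_U|\nabla\psi(\operatorname{Re}F)|^2\le(1+\eta)\int_{-A}^A\psi'^2\ell+C_\eta\le(1+\eta)\Lambda+C_\eta .$$

Let $b_j$ be the Fourier coefficients of $\psi(\operatorname{Re}g)$. By Dirichlet's principle and (14),
$$2\pi\sum|j||b_j|^2\le(1+\eta)\Lambda+C_\eta,\qquad\sum j^2|b_j|^2\le C_\eta A/\delta .$$
The curve visits both tips, say at $x$ and $x'$, so $\Lambda\le\sum|b_j||e^{ijx}-e^{ijx'}|$. The partial sums of $\sum j^{-1}\cos jt$ are at least $-1$, whence
$$\sum_{0<|j|\le N}|e^{ijx}-e^{ijx'}|^2/|j|\le4(\log N+2).$$
Splitting at $N$ as before and dividing by $\Lambda^{1/2}$,
$$\Lambda^{1/2}\le\{(2/\pi)(1+\eta+C_\eta/\Lambda)(\log N+2)\}^{1/2}+C_\eta .$$
Either $\Lambda\le C_\eta/\eta$, or we may replace $C_\eta/\Lambda$ by $\eta$. In both cases, uniformly over templates,
$$\limsup_{\delta\to0}\frac A{\log(2/\delta)}\le\frac{2(1+2\eta)}{\pi\lambda_\eta}.$$
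Let $\eta\to0$. ∎

## 4. THE CONFORMAL TEMPLATE

The first term of (4) cancels the reward for enclosed area. What remains is a small reward for the variance $V(f)=\sum_{j\ge1}|c_j|^2$, which inflates the curve until it meets the edge of the object. We must show that this pressure is too weak to push the curve out of $D$, yet strong enough to fill it.

### 4.1. Exit Times

For a bounded open set $\Omega$, let $T_\Omega\in W_0^{1,2}(\Omega)$ solve $-\Delta T_\Omega=4$, extended by 0. In $\Omega$ it is twice the mean exit time of Brownian motion, and $-\Delta T_\Omega\le4$ in the whole plane in the sense of distributions.

If $F:U\to\Omega$ is analytic, with continuous boundary curve $f$, then $T_\Omega(F)+|F-F(0)|^2$ is harmonic. Hence
$$V(f)\le T_\Omega\{F(0)\}.\tag{16}$$
When $\Omega$ is smooth, equality holds exactly when $f$ lies in $\partial\Omega$. Write $T=T_D$ and $T^*=\max T$.

*Lemma 3.* Let $D$ have smooth boundary. There are $L\ge\max(2,|D|/T^*)$ and $0<\kappa\le L^{-2}$ with the following property. Let $\Omega$ be bounded and open, $y_0\in\Omega$, $S_+=|\Omega\setminus D|$ and $S_-=|D\setminus\Omega|$. If $S_+\le T^*/L$ and $T_\Omega(y_0)\ge(1-1/L)T^*$, then
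$$T_\Omega(y_0)\le T^*+LS_+-\kappa S_- .$$
For all ellipses of aspect ratio at most $A$ one may take $L=(2A)^{C_0}$ and $\kappa=L^{-2}\exp(-\pi^2A/4)$, with $C_0$ universal.

*Proof.* The statement is invariant under similarities and survives increasing $L$ or decreasing $\kappa$. Constants $C$ may depend on $D$. For an ellipse we take semi-axes $A$ and 1, so that
$$T=T^*(1-y_1^2/A^2-y_2^2),\qquad1\le T^*<2,$$
and each $C$ below is then at most a fixed power of $2A$.

*Adding area.* Put $v=T_{D\cup\Omega}-T\ge0$. This is harmonic in $D$, so $\int\nabla T\cdot\nabla v=0$. Integration by parts gives
$$\|\nabla v\|_2^2=4\int v=4\int_{\mathbb C\setminus D}v+\oint_{\partial D}|\nabla T|\,v .$$
The trace and Sobolev inequalities in the exterior of $D$ give
$$\oint_{\partial D}v+\|v\|_{L^2(\mathbb C\setminus D)}\le C\int_{\mathbb C\setminus D}|\nabla v|\le CS_+^{1/2}\|\nabla v\|_2 .$$
For convex $D$ this constant is universal: integrate along outward normals, and then apply the planar Sobolev inequality to $v1_{\mathbb C\setminus D}$. The two displays imply $\|\nabla v\|_2\le CS_+^{1/2}$, and then
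$$\oint_{\partial D}v+\int v\le CS_+ .\tag{17}$$

Average the subharmonic function $T_{D\cup\Omega}(y)+|y-y_0|^2$ over the disc of radius $r$ about $y_0$. Since $T$ is Lipschitz,
$$T_\Omega(y_0)\le T_{D\cup\Omega}(y_0)\le T(y_0)+Cr+r^2+CS_+/r^2 .$$
Optimizing in $r$ gives $T_\Omega(y_0)\le T(y_0)+CS_+^{1/3}$. If $L$ is large enough, then $y_0$ lies in the compact set $K=\{T\ge(1-\theta)T^*\}$. Here we take $\theta=1/2$ in general. For ellipses we take $\theta=1/(16A^2)$, which forces $|y_0|\le1/4$.

The Poisson kernel of $D$ is bounded on $K\times\partial D$. For ellipses the bound is universal, by comparison with tangent half-planes. Thus (17) gives
$$v(y_0)\le CS_+.\tag{18}$$

*Removing area.* Put $q=T-T_{D\cap\Omega}$. The exit time from $D\cap\Omega$ is the minimum of the two exit times, and that from $D\cup\Omega$ is at least their maximum. Therefore
$$T_\Omega(y_0)\le T(y_0)+v(y_0)-q(y_0).\tag{19}$$
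The function $q\in W_0^{1,2}(D)$ is superharmonic, and $0\le q\le T$. Write it as the Green potential of the measure $\nu=-\Delta q$. With $G$ the Green function of $D$, Hopf's lemma shows that
$$\kappa_0=\inf\{G(y_0,y)/T(y):y_0\in K,\ y\in D\}>0 .$$
Then
$$q(y_0)=\int G(y_0,\cdot)\,d\nu\ge\kappa_0\int q\,d\nu=\kappa_0\|\nabla q\|_2^2 .$$
Almost everywhere on $D\setminus\Omega$ we have $q=T$ and $\nabla q=\nabla T$. Also $T^2+|\nabla T|^2\ge1/C$ on $D$. Poincaré's inequality now gives $q(y_0)\ge\kappa_0S_-/C$. With (18) and (19), this proves the general statement.

*Ellipses.* It remains to show that $\kappa_0\ge c\exp(-\pi^2A/4)$, with $c$ universal. For $A\le2$ this follows from Harnack's inequality and the interior discs of radius $1/2$.

For $A>2$ put $b=\operatorname{artanh}(1/A)\in[1/A,1]$. The map $\zeta\mapsto(A^2-1)^{1/2}\sin\zeta$ sends the strip $|\operatorname{Im}\zeta|<b$ onto $D$. Each $y\in D$ has a preimage $\zeta$ with $|\operatorname{Re}\zeta|\le\pi/2$, and $y_0$ has a preimage $\zeta_0$ with $|\zeta_0|\le b/2$. Put $\omega=\exp(\pi\zeta/2b)$ and $\omega_0=\exp(\pi\zeta_0/2b)$. Analytic maps do not decrease Green functions, so
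$$2\pi G(y_0,y)\ge\log\Big|\frac{\omega+\bar\omega_0}{\omega-\omega_0}\Big|\ge\frac{2\operatorname{Re}\omega\operatorname{Re}\omega_0}{(|\omega|+|\omega_0|)^2}\ge c\,e^{-\pi^2A/4}\Big(1-\frac{|\operatorname{Im}\zeta|}b\Big).$$
On the other hand,
$$T(y)\le2\{1-\sinh^2(\operatorname{Im}\zeta)/\sinh^2b\},$$
which is at most a universal multiple of $1-|\operatorname{Im}\zeta|/b$. ∎

### 4.2. Proof of Theorem 2

We prove that a smooth object is recovered by a simple curve, at every contrast $a\in[1,1+\delta]$, provided that
$$\varepsilon\le1/(8L^2),\qquad\delta\le\varepsilon\kappa,\qquad n\delta\to\infty.\tag{20}$$
In part (a) these conditions eventually hold for each $D$. In part (b), take $L$ and $\kappa$ from lemma 3 for the stated aspect ratio, and put $\varepsilon=1/(8L^2)$. Then (20) holds if the constant in the theorem is large enough. In the rest of the proof $C$ depends only on $D$.

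Each curve $f$ in the support extends to a polynomial $F$, and $w_f$ counts preimages under $F$ in $U$. Put $\|f\|^2=\sum j^4|c_j|^2$. Then
$$E(f)=\int(1+2\delta-ah_D)\,w_f-\varepsilon\pi V(f)+\|f\|^2/n .$$
The weight in the integral equals $\tau=1+2\delta-a\in[\delta,2\delta]$ on $D$ and is at least 1 elsewhere.

*An upper bound on the energy.* Take a Riemann map from $U$ onto $D$ that sends 0 to a maximum point of $T$. By the Kellogg–Warschawski theorem it extends to a smooth diffeomorphism of the closures (Pommerenke (1992), chapter 3). By (16) its variance is $T^*$. Its Taylor coefficients decay faster than any power, so (2) shows that its Taylor polynomial of degree $n+1$ has energy at most $e^*+C/n$, where
$$e^*=\tau|D|-\varepsilon\pi T^*\le-\varepsilon T^* .$$
The density of $\mu_\beta$ with respect to the prior is at most $e^{C\beta n}$. Under the prior, $2\beta Q$ is $\chi^2$ with $2n+2$ degrees of freedom. Hence $Q=O(n)$, and so $\sup|f|=O(n)$, with $\mu_\beta$-probability tending to 1. Lemma 1 now shows that, with probability tending to 1,
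$$E(f)\le e^*+C/n.\tag{21}$$

*Curves of low energy.* Let $f$ satisfy (21), with $\beta$ large. Then $E(f)<0$, so $F$ is not constant. Put $\Omega=F(U)$ and $y_0=F(0)$.

The inequality of Alexander *et al.* (1972) states that $\pi V(f)\le|F(U)|$ for analytic $F$. Thus
$$0>E(f)\ge S_+-\varepsilon(|D|+S_+),$$
and $S_+\le2\varepsilon|D|\le T^*/L$. Since $E(f)\ge-\varepsilon\pi V(f)$, conditions (20) and (21) also give
$$T_\Omega(y_0)\ge V(f)\ge T^*-\frac{2\delta|D|+C/n}{\varepsilon\pi}\ge(1-1/L)T^* .$$
Lemma 3 therefore applies, and $V(f)\le T^*+LS_+-\kappa S_-$.

Put $W_1=\int_{\mathbb C\setminus D}w_f\ge S_+$ and $W_2=\int_D(w_f-1)_+$. Then $\int|w_f-1_D|=W_1+W_2+S_-$, and
$$\begin{aligned}C/n&\ge W_1+\tau(W_2-S_-)+\varepsilon\pi\{T^*-V(f)\}+\|f\|^2/n\\&\ge(1-\varepsilon\pi L)W_1+\tau W_2+(\varepsilon\pi\kappa-\tau)S_-+\|f\|^2/n\\&\ge\delta\int|w_f-1_D|+\|f\|^2/n .\end{aligned}$$
So $\int|w_f-1_D|\le C/(n\delta)\to0$ and $\|f\|\le C$. Returning to the first line, $T^*-V(f)\le C/(n\varepsilon)\to0$.

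*Simplicity.* Any sequence of such curves is relatively compact in $C^1$. By (2), a limit $f$ has $w_f=1_D$ almost everywhere, and it satisfies $V(f)\ge T^*$. Its analytic extension is an open map, so it takes $U$ into $D$. Equality must then hold in (16), which puts $f$ on $\partial D$. The extension is thus proper of degree 1, and so is a Riemann map. Its boundary curve is an embedding, and embeddings form an open set in $C^1$. For large $\beta$, therefore, all curves satisfying (21) are simple and lie within $o(1)$ of $\partial D$. ∎

## 5. DISCUSSION

The results concern the equilibrium of the diffusion for one object. They do not bound the time needed to reach it, and a run of finite length may remain near a simple outline throughout. They also do not apply to a sampler that rejects self-intersecting curves.

The condition $\rho<1$ excludes radial templates $c_0+r(x)e^{ix}$ with $r$ real. If $r$ has only even harmonics, the winding number is always 0 or 1 and our argument gives nothing, but such templates draw only star-shaped regions. We have not determined the best constant for $0<\rho<1$. Nor have we decided whether some template with $\rho=1$ recovers all smooth objects over a fixed range of contrasts.

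## 6. CONCLUSION

A small prior probability of self-intersection does not justify ignoring it once the curvilinear drift is used. A Gaussian template can nevertheless keep the curve simple and recover every smooth shape, by balancing the contrast of the picture exactly. Among complex symmetric templates, a relative uncertainty $\delta$ in that contrast limits the recoverable aspect ratio to $\{4/\pi^2+o(1)\}\log(1/\delta)$, and the conformal template reaches this limit.
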